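# Lines Are Easy, Planes Are Hard: Limits of Certifying Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Atomic Recovery Property (ARP) characterizes when joint sparse representation is subspace-preserving for every multi-view test sample. We ask how far this characterization can be turned into a checkable condition. Throughout, samples are rational unit vectors in each view, and the number $V$ of views is part of the input. ARP is decidable in polynomial time when all subspaces are lines, and for one view with subspaces of bounded dimension. We show that tractability ends at subspaces of dimension two. First, unless P = NP, every polynomial-time sufficient condition misses such data on which ARP holds with a multiplicative margin of $2^{(\log V)^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$. Second, deciding ARP for such data is complete for the universal theory of the reals, even when the number of classes and the ambient dimensions are bounded by absolute constants. Both are worst-case results, and in both constructions each view alone satisfies ARP. We also derive consequences for multi-view subspace clustering and classification.

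## 1 Introduction

Sparse methods for subspace classification [Wright *et al.*, 2009] and clustering [Elhamifar and Vidal, 2013] express a sample as a combination of other samples. Their analysis rests on showing that the combination uses only samples from the correct subspace. Ideally, a condition for this would be necessary, sufficient, and checkable on a given labelled data set. This paper shows that these aims conflict for multi-view data, even when each view is very small.

### 1.1 Conditions for Single-view Recovery

Sufficient conditions based on incoherence and inradius appear in [Soltanolkotabi and Candès, 2012; You and Vidal, 2015]. Kaba *et al.* [2021] found a necessary and sufficient condition and reduced its verification to finitely many extreme points. If the subspace dimension is bounded, polynomially many linear programs suffice (Proposition 1). The known hardness results for certifying sparse recovery [Tillmann and Pfetsch, 2014; Weed, 2018] let the dimension and the sparsity grow, so they do not affect this regime.

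### 1.2 Conditions for Multi-view Recovery

Joint Sparse Representation (JSR) couples several views through a row-sparse penalty [Shekhar *et al.*, 2013]. Wang [2024] proved that JSR is subspace-preserving for all test samples exactly when the data satisfy ARP. That work restates ARP as an inclusion between convex bodies and gives a sufficient condition in terms of incoherence and circumradius. Geometric conditions for a regularized model followed in [Wang *et al.*, 2025].

For low-dimensional subspaces the sufficient condition of [Wang, 2024] is easy to evaluate, but no efficient test is given for the exact one. One might hope for a finite test like that of [Kaba *et al.*, 2021], or at least for a checkable condition that is necessary up to a moderate factor. We rule out both under standard complexity assumptions.

### 1.3 Paper Contributions

Call a data set *planar* if every class has dimension at most two in every view. For rational unit-norm data and an unbounded number of views, we prove the following.

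1. ARP states that a ratio $\rho$ of two atomic norms is below one. For planar data and fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\rho\le1/\Gamma$ from $\rho\ge\Gamma$, where $\Gamma=2^{(\log V)^{1-\varepsilon}}$ (Theorem 1). For lines, $\rho$ is computable in polynomial time.
2. Deciding ARP is $\forall\mathbb R$-complete for planar data with boundedly many classes in bounded ambient dimension (Theorem 2). Every witness to its failure may need irrational coordinates (Corollary 2).
3. On such data, the leave-one-out ARP condition for clustering is equally hard, and it is not necessary for a subspace-preserving affinity (Theorem 3). It is also NP-hard to decide whether the JSR classifier errs on some test sample (Theorem 4).

### 1.4 Paper Organization

Section 2 fixes the setting and states the external results that we use. Section 3 proves the main theorems and compares them with earlier work. Sections 4 and 5 treat clustering and classification, and Section 6 concludes.

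## 2 Preliminaries and Problem Formulation

### 2.1 Notations

Following [Wang, 2024], a dot marks a multi-view object, as in $\dot{\mathbf y}=\{\mathbf y^v\}_{v\in[V]}$. We write $\|\mathbf C\|_{1,2}=\sum_i\|\mathbf C(i,:)\|_2$. Logarithms have base two. By *data* we always mean labelled matrices $\mathbf A^v$ whose columns are rational unit vectors. Table 1 lists the main symbols.

| Notation | Description |
|---|---|
| $N$, $V$, $K$ | numbers of samples, views and classes |
| $\mathcal I_k$, $\mathcal I_{-k}$ | indices inside and outside class $k$ |
| $\mathbf A_k^v$, $\mathbf A_{-k}^v$ | the corresponding columns in view $v$ |
| $\mathcal S_k^v$ | column span of $\mathbf A_k^v$ |
| $\dot{\mathcal S}_k$ | all $\dot{\mathbf y}$ with $\mathbf y^v\in\mathcal S_k^v$ for every $v$ |
| $\rho_k$, $\rho$ | recovery ratios (Definition 2) |

Table 1: Main notations.

### 2.2 Multi-view Subspace-Preserving Recovery

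For any multi-view dictionary $\dot{\mathbf B}$, the multi-view atomic norm is

$$\|\dot{\mathbf y}\|_{\dot{\mathbf B}}=\min\{\|\mathbf C\|_{1,2}:\ \mathbf y^v=\mathbf B^v\mathbf C(:,v)\ \ \forall v\},\tag{1}$$

with value $+\infty$ if there is no representation. JSR solves (1) with $\dot{\mathbf B}=\dot{\mathbf A}$. A solution for $\dot{\mathbf y}\in\dot{\mathcal S}_k$ is *subspace-preserving* if its rows in $\mathcal I_{-k}$ vanish.

**Definition 1** (ARP [Wang, 2024]). *The data satisfy ARP if, for every $k$ and every nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_k$,*

$$\|\dot{\mathbf y}\|_{\dot{\mathbf A}_k}<\|\dot{\mathbf y}\|_{\dot{\mathbf A}_{-k}}.\tag{2}$$

By Theorem 1 of [Wang, 2024], ARP holds if and only if every JSR solution for every such $\dot{\mathbf y}$ is subspace-preserving. We study three questions.

1. Can an efficiently checkable sufficient condition be approximately necessary?
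2. Does a failure of ARP always have a short certificate, as it does for one view?
3. What follows for the guarantees in clustering and classification?

### 2.3 Complexity Background

A *$q$-ary constraint system* has variables over a finite alphabet. Each constraint consists of $q$ distinct variables and an explicit list of accepted tuples. The *value* of the system is the largest fraction of constraints satisfied by one assignment. We use the low-error PCP theorem in the following form.

**Fact 1** ([Dinur *et al.*, 2011]). *For every $\varepsilon\in(0,1)$ there is a constant $q$ such that it is NP-hard to distinguish $q$-ary systems of size $n$ with value $1$ from those with value at most $2^{-(\log n)^{1-\varepsilon}}$.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. Their complements form $\forall\mathbb R$. The inclusion $\mathrm{NP}\subseteq\exists\mathbb R$ is believed to be strict [Schaefer *et al.*, 2024]. An *ETR-INV instance* has variables in $[1/2,2]$ and equations of the forms $x=1$, $x+y=z$ and $xy=1$.

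**Fact 2** ([Abrahamsen *et al.*, 2022; Abrahamsen and Miltzow, 2019, Corollary 2]). *Solvability of ETR-INV is $\exists\mathbb R$-complete. For every real algebraic number $\theta$, some solvable instance has no solution in any subfield of $\mathbb R$ that omits $\theta$.*

## 3 Main Results

We first quantify ARP and record the tractable cases. We then give a construction that both lower bounds use.

### 3.1 The Recovery Ratio

**Definition 2** (Recovery Ratio). *Let*

$$\rho_k=\max\{\|\dot{\mathbf y}\|_{\dot{\mathbf A}_k}:\ \dot{\mathbf y}\in\dot{\mathcal S}_k,\ \|\dot{\mathbf y}\|_{\dot{\mathbf A}_{-k}}\le1\},\qquad \rho(\dot{\mathbf A})=\max_k\rho_k .$$

The feasible set is compact, so ARP is equivalent to $\rho<1$. We write $\rho(\mathbf A^v)$ for the ratio of view $v$ alone. Test samples supported on one view show that $\rho(\mathbf A^v)\le\rho(\dot{\mathbf A})$.

**Lemma 1.** *If $\rho_k>1$, there is a nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_k$ all of whose JSR solutions vanish on $\mathcal I_k$.*

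*Proof.* Take a maximizer $\dot{\mathbf y}$ in Definition 2 and a JSR solution $\mathbf C$. Let $a$ and $b$ be the $\ell_{1,2}$ norms of its parts on $\mathcal I_k$ and $\mathcal I_{-k}$, so that $a+b\le1$. Both parts represent elements of $\dot{\mathcal S}_k$. Hence $\rho_k\le a+\rho_kb\le a+\rho_k(1-a)$, which forces $a=0$. □

Part (a) below is in substance known from the finite descriptions in [You and Vidal, 2015; Kaba *et al.*, 2021].

**Proposition 1.** *(a) If $V=1$, a failure of ARP has a rational witness of polynomial length. If the subspace dimensions are also bounded by a constant $d$, then $\rho$ is computable in polynomial time.*

*(b) If every $\mathcal S_k^v$ is a line, then $\rho(\dot{\mathbf A})=\max_v\rho(\mathbf A^v)$. Thus $\rho$ is computable in polynomial time for any number of views.*

*Proof.* (a) By duality, $\|\mathbf y\|_{\mathbf A_k}$ is the maximum of $\langle\mathbf u,\mathbf y\rangle$ over the vertices of $\{\mathbf u\in\mathcal S_k:\|\mathbf A_k^T\mathbf u\|_\infty\le1\}$. These vertices have polynomial bit length, and there are at most $(2N)^d$ of them. For a fixed vertex, the maximization in Definition 2 is a rational linear program.

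(b) In each view, the columns of a class agree up to sign. Hence $\|\dot{\mathbf y}\|_{\dot{\mathbf A}_k}^2=\sum_v\|\mathbf y^v\|_2^2$. If $\mathbf C$ represents $\dot{\mathbf y}$ by the other classes, then $\|\mathbf y^v\|_2\le\rho(\mathbf A^v)\|\mathbf C(:,v)\|_1$. Minkowski's inequality gives $\sum_v\|\mathbf C(:,v)\|_1^2\le\|\mathbf C\|_{1,2}^2$, and the claim follows. □

### 3.2 Realizing a Pair of Atomic Norms

Our reductions design the two norms in (2) for one class. The next lemma turns such a design into unit-norm data in which all other classes are planar and satisfy (2).

**Lemma 2.** *Let $\dot{\mathbf P}$ and $\dot{\mathbf G}$ be rational multi-view dictionaries in $\mathbb R^D$. Suppose that the columns of $\dot{\mathbf P}$ have norm one and those of $\dot{\mathbf G}$ have norm less than one, possibly zero. Suppose that the samples of $\dot{\mathbf G}$ are split into $J$ groups, each having at most two distinct columns in each view.*

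*Then for every integer $L\ge3$ there are data $\dot{\mathbf A}$ in $\mathbb R^{D+8JL}$ with $1+JL$ classes such that:*

1. *class 1 is $\dot{\mathbf P}$ padded with zeros, and $\|\dot{\mathbf y}\|_{\dot{\mathbf A}_{-1}}=\|\dot{\mathbf y}\|_{\dot{\mathbf G}}$ on $\dot{\mathcal S}_1$;*
2. *every class $k\ne1$ has dimension at most two in each view, and $\rho_k\le1/(L-1)$;*
3. *in each view, no two classes share a column up to sign.*

*The construction takes time polynomial in the input size, $L$, and a common denominator of the entries of $\dot{\mathbf G}$.*

*Proof.* Fix a view, a group $j$, and one of its distinct columns $\mathbf g$. Reserve for it $L$ blocks of four new coordinates. By Lagrange's four-square theorem, there is a nonzero $\boldsymbol\omega\in\mathbb Q^4$ with $2\|\boldsymbol\omega\|_2^2=1-\|\mathbf g\|_2^2$. Exhaustive search finds one in the stated time.

Let $\mathbf h_l$ equal $\boldsymbol\omega$ in block $l$, equal $-\boldsymbol\omega$ in block $l+1$ modulo $L$, and vanish elsewhere. Then $\mathbf g+\mathbf h_l$ is a unit vector. Up to scaling, the only linear relation among the $\mathbf h_l$ is $\sum_l\mathbf h_l=\mathbf 0$. Define class $(j,l)$ as a copy of group $j$ in which each column $\mathbf g$ is replaced by its vector $\mathbf g+\mathbf h_l$. The dimension bounds and item 3 are immediate.

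A representation $\mathbf C$ by $\dot{\mathbf G}$ gives one by $\dot{\mathbf A}_{-1}$ of the same norm, by placing $\mathbf C/L$ on each copy. Conversely, adding the coefficients of the $L$ copies gives a representation by $\dot{\mathbf G}$ of no larger norm. This proves item 1.

For item 2, let $\dot{\mathbf y}$ lie in the subspaces of class $(j,l)$, and represent it by the other classes. Fix a view and a column $\mathbf g$ of group $j$. Let $\sigma$ be the coefficient of $\mathbf g+\mathbf h_l$ in $\mathbf y^v$. For $l'\ne l$, let $\tau_{l'}$ be the total coefficient that the representation places on $\mathbf g+\mathbf h_{l'}$. The reserved coordinates give $\sum_{l'\ne l}\tau_{l'}\mathbf h_{l'}=\sigma\mathbf h_l$, so every $\tau_{l'}$ equals $-\sigma$.

Thus the coefficients of any class $(j,l')$, negated and moved to class $(j,l)$, represent $\dot{\mathbf y}$. Each of these $L-1$ classes therefore contributes at least $\|\dot{\mathbf y}\|_{\dot{\mathbf A}_{(j,l)}}$ to the norm. □

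### 3.3 Hardness of Approximate Certification

**Theorem 1.** *It is NP-hard to distinguish planar data with $\rho\ge\Gamma$ from planar data with $\rho\le1/\Gamma$ in each of the following settings:*

*(a) $\Gamma=2^{(\log V)^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$;*

*(b) $\Gamma\ge2$ is any fixed integer, and the number of classes and the ambient dimension are $O(\Gamma)$.*

*Both statements hold for data in which every view alone satisfies ARP.*

*Proof.* Let $\Gamma\ge2$ be an integer, and take a $q$-ary system with $m$ constraints. We may assume that each constraint accepts some tuple. Repeating all constraints equally often, we may also assume $m\ge16(q+1)^2\Gamma^2$. Put

$$t=64(q+1)^2\Gamma^4,\qquad F=\left\lfloor\frac{\sqrt m}{4(q+1)\Gamma}\right\rfloor\ge\frac{\sqrt m}{8(q+1)\Gamma}.$$

The proof has three steps.

1. **Step 1:** Construct the data.
2. **Step 2:** Show that value $1$ implies $\rho\ge\Gamma$.
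3. **Step 3:** Show that value at most $(qt)^{-(q+1)}$ implies $\rho\le1/\Gamma$.

**Proof of Step 1.** There is one view $v=(\kappa,\sigma,\beta)$ for each constraint $\kappa$, each tuple $\sigma$ accepted by $\kappa$, and each $\beta\in[m]$. Every view has an orthonormal basis $\mathbf e_1,\mathbf e_2,\mathbf f_0,\dots,\mathbf f_q$. The dictionary $\dot{\mathbf P}$ has one sample for each pair $(\kappa,\beta)$. Its column is $\mathbf e_1$ in the views $(\kappa,\cdot,\beta)$ and $\mathbf e_2$ in all other views.

Let $d_{i,z}$ count the constraints whose $i$-th variable is $z$. The dictionary $\dot{\mathbf G}$ has three kinds of samples:

- a *label* $j=(i,z,\tau)$ for each $d_{i,z}>0$ and each alphabet symbol $\tau$, with weight $\lambda_j=\lceil\sqrt{d_{i,z}}\rceil$;
- a *counter* $j=\beta$ for each $\beta\in[m]$, with weight $\lambda_j=1$;
- one *tag*.

Suppose that $\kappa$ has variables $z_1,\dots,z_q$. The view $v=(\kappa,\sigma,\beta)$ *uses* the counter $j_0=\beta$ and the labels $j_i=(i,z_i,\sigma_i)$. We write $j\in v$ for these $q+1$ samples. Put $\eta=1/((q+1)Fm)$. In view $v$, sample $j_i$ has column $\eta\mathbf f_i$, the tag has column

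$$\tfrac12\Big(\mathbf e_1-\eta F\sum_{i=0}^q\lambda_{j_i}\mathbf f_i\Big),$$

and all other columns of $\mathbf G^v$ are zero. All these norms are below one. Group the labels by their position $i$, and let the counters and the tag form two further groups. Apply Lemma 2 with $J=q+2$ and $L=\Gamma+1$. The data are planar, and $\rho_k\le1/\Gamma$ for $k\ne1$.

An element of $\dot{\mathcal S}_1$ is representable by $\dot{\mathbf G}$ exactly when $\mathbf y^v=x_v\mathbf e_1$ for all $v$. In view $v$, the tag must then have coefficient $2x_v$, and each $j\in v$ must have coefficient $F\lambda_jx_v$. Put $X_j=(\sum_{v\ni j}x_v^2)^{1/2}$ and $W=\sum_j\lambda_jX_j$, where $j$ ranges over labels and counters. Then

$$\|\dot{\mathbf y}\|_{\dot{\mathbf P}}=\sum_{\kappa,\beta}\Big(\sum_\sigma x_{\kappa,\sigma,\beta}^2\Big)^{1/2},\qquad \|\dot{\mathbf y}\|_{\dot{\mathbf G}}=2\|\mathbf x\|_2+FW.\tag{3}$$

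If $\mathbf x$ has one nonzero entry, the first norm is at most half the second. Hence each view alone satisfies ARP.

**Proof of Step 2.** Fix a satisfying assignment. Set $x_v=1$ on the $m^2$ views that agree with it, and $x_v=0$ elsewhere. The first norm in (3) equals $m^2$.

Each label of the assignment has $X_j=\sqrt{d_{i,z}m}$, the other labels have $X_j=0$, and each counter has $X_j=\sqrt m$. Since $\lceil\sqrt d\rceil\le2\sqrt d$ and $\sum d_{i,z}=qm$, we get $W\le2(q+1)m^{3/2}$. The second norm is therefore at most $2m+m^2/(2\Gamma)\le m^2/\Gamma$.

**Proof of Step 3.** Take any $\mathbf x\ne\mathbf 0$, and define

$$w_j=X_j/\lambda_j,\qquad \mu_{\kappa,\beta}=\max_\sigma\ \min_{j\in(\kappa,\sigma,\beta)}w_j .$$

If $v=(\kappa,\sigma,\beta)$ and $x_v\ne0$, then $w_j>0$ for all $j\in v$, and $1/\mu_{\kappa,\beta}\le\sum_{j\in v}1/w_j$. Summing over these views gives

$$\sum_v\frac{x_v^2}{\mu_{\kappa,\beta}}\le\sum_{j:\,w_j>0}\frac{X_j^2}{w_j}=W.$$

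By (3) and the Cauchy–Schwarz inequality,

$$\|\dot{\mathbf y}\|_{\dot{\mathbf P}}^2\le W\sum_{\kappa,\beta}\mu_{\kappa,\beta}.\tag{4}$$

We bound the last sum by level sets. For $\theta>0$, let $\mathcal U=\{j:w_j\ge\theta\}$. Let $b(\theta)\le m$ count the counters in $\mathcal U$, and let $\ell(\theta)$ be the sum of $\lambda_j^2$ over the labels in $\mathcal U$. Call a constraint *covered* if all labels of one of its accepted tuples lie in $\mathcal U$. Let $c(\theta)$ count the covered constraints. Then

$$\sum_{\kappa,\beta}\mu_{\kappa,\beta}=\int_0^\infty c(\theta)b(\theta)\,d\theta,\qquad W=\int_0^\infty\big(\ell(\theta)+b(\theta)\big)\,d\theta.\tag{5}$$

Consider the lists $\mathcal U_{i,z}=\{\tau:(i,z,\tau)\in\mathcal U\}$. The number of constraints involving a list longer than $t$ is at most $\sum_{i,z}d_{i,z}|\mathcal U_{i,z}|/t\le\ell/t$.

To bound the remaining covered constraints, assign the variables independently. For each $z$, choose a uniform position $i\in[q]$ and then a uniform symbol of $\mathcal U_{i,z}$, or any symbol if that list is empty. Each remaining covered constraint is satisfied with probability at least $(qt)^{-q}$. By the assumption on the value, there are at most $m/(qt)$ of them. Therefore

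$$cb\le\frac{\ell+m}{t}\,b\le\frac mt(\ell+b).$$

Now (4) and (5) give $\|\dot{\mathbf y}\|_{\dot{\mathbf P}}\le W\sqrt{m/t}$. Since $\|\dot{\mathbf y}\|_{\dot{\mathbf G}}\ge FW$, we obtain $\rho_1\le8(q+1)\Gamma/\sqrt t=1/\Gamma$. This finishes Step 3.

For (b), use Fact 1 with $\varepsilon=1/2$. Then $q$ is an absolute constant, and the hypothesis of Step 3 holds for all sufficiently large instances of low value.

For (a), use Fact 1 with $\varepsilon/2$. Step 3 then permits an integer $\Gamma\le n$ with $\log\Gamma=\Omega((\log n)^{1-\varepsilon/2})$. The construction takes polynomial time and $V\le n^{O(1)}$. Hence this $\Gamma$ exceeds $2^{(\log V)^{1-\varepsilon}}$ for large $n$. □

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and a polynomial-time checkable condition that implies ARP for planar data. Unless P = NP, the condition fails on infinitely many planar data sets with $\rho\le2^{-(\log V)^{1-\varepsilon}}$.*

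*Proof.* Otherwise, after finitely many exceptions are hard-wired, the condition distinguishes the two cases of Theorem 1(a). □

**Remark 1.** The same argument applies to conditions verified from a polynomial-size certificate, unless NP = coNP. In the other direction, a polynomial margin is easy to certify. The triangle inequality and $\sum_v\|\mathbf C(:,v)\|_1\le\sqrt V\|\mathbf C\|_{1,2}$ give $\rho\le\sqrt V\max_v\rho(\mathbf A^v)$. So Proposition 1(a) certifies all planar data with $\rho<V^{-1/2}$.

### 3.4 Exact Complexity of ARP

We need the standard optimality condition for (1).

**Lemma 3.** *Let $\mathbf C$ represent $\dot{\mathbf y}$ by a dictionary with columns $\mathbf p_i^v$, and put $w_i=\|\mathbf C(i,:)\|_2$. Then $\mathbf C$ has minimum norm if and only if there are vectors $\mathbf u^v$ with*

$$C_{iv}=w_i\langle\mathbf p_i^v,\mathbf u^v\rangle\quad\forall i,v,\qquad T_i:=\sum_v\langle\mathbf p_i^v,\mathbf u^v\rangle^2\le1\quad\forall i.\tag{6}$$

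*In that case, $T_i=1$ whenever $w_i>0$.*

*Proof.* Condition (6) says that the matrix $(\langle\mathbf p_i^v,\mathbf u^v\rangle)_{i,v}$ is a subgradient of $\|\cdot\|_{1,2}$ at $\mathbf C$. This is the Lagrange condition for a finite convex function under linear constraints. Taking row norms in (6) gives the last assertion. □

The next reduction stores real variables in the row norms $w_i$, which all views share. A linear relation among three directions in a plane then becomes a multiplication of these variables. The main difficulty is that a test sample may vanish in some views and so escape their equations. We use the conditions on $T_i$ to prevent this.

**Theorem 2.** *There are absolute constants $K_0$ and $D_0$ such that deciding ARP is $\forall\mathbb R$-complete for planar data with at most $K_0$ classes and ambient dimension at most $D_0$. This holds even when every view alone satisfies ARP.*

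*Proof.* By duality, ARP fails if and only if there are $k$, $\dot{\mathbf y}\in\dot{\mathcal S}_k$, a representation of $\dot{\mathbf y}$ by $\dot{\mathbf A}_{-k}$ of norm at most one, and $\dot{\mathbf u}$ with

$$\sum_v\langle\mathbf u^v,\mathbf y^v\rangle\ge1,\qquad \sum_v\langle\mathbf A^v(:,i),\mathbf u^v\rangle^2\le1\quad\forall i\in\mathcal I_k .$$

With auxiliary variables for the row norms, this is an existential formula of polynomial size. So deciding ARP lies in $\forall\mathbb R$.

For hardness, take an ETR-INV instance $\Phi$. We proceed in four steps.

1. **Step 1:** Rewrite $\Phi$ as a system of local rules.
2. **Step 2:** Construct the data.
3. **Step 3:** Obtain a solution of $\Phi$ from a failure of ARP.
4. **Step 4:** Obtain a failure of ARP from a solution of $\Phi$.

**Proof of Step 1.** Replace each variable by a chain of equal copies, so that each copy occurs in at most three equations. Call these copies the *original variables*. From now on, all variables are nonnegative. Introduce a variable $x_1$ for the constant one, which makes all linear equations homogeneous.

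For each original variable $x$, add slack variables and the equations $2x=x_1+2x^-$ and $x+x^+=2x_1$. Replace each equation $xy=1$ by a new variable $p$, the linear equation $p=x$, and the product equation $py=x_1$. Finally add variables $x_2,\dots,x_h,x_*,x_\circ$, where $h\ge2$ is the number of linear equations so far.

Let $\mathcal J$ index all the variables, and put $V=2|\mathcal J|\ge8$ and $M=2V$. Each $j\in\mathcal J$ owns one *product rule* $x_jx_{j'}=x_{j''}$ and a number $\alpha_j$:

- each variable $p$ owns $py=x_1$, with $\alpha=2$;
- $x_2$ owns $x_2x_*=x_*$, with $\alpha_2=1/V$;
- every other variable owns $x_jx_1=x_j$, with $\alpha_j=2$.

For $l\in[h]$, the variable $x_l$ also owns the $l$-th linear equation and, if $l<h$, the equation $x_{l+1}=x_l$. These rules have the following property:

> (∗) If $\mathbf x\ge0$, $x_1=1$, and the rules owned by every positive variable hold, then $\mathbf x$ yields a solution of $\Phi$.

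Indeed, induction gives $x_1=\dots=x_h=1$, so all linear equations hold. The original variables then lie in $[1/2,2]$. Thus every $p$ is positive, and its product rule holds.

**Proof of Step 2.** The rational unit vectors

$$\mathbf a=(1,0,0,0),\qquad\mathbf b=\tfrac12(-1,1,1,1),\qquad\mathbf c=\tfrac12(-1,-1,-1,-1)$$

span a plane and satisfy $\mathbf a+\mathbf b+\mathbf c=\mathbf 0$.

The dictionary $\dot{\mathbf P}$ has a sample $0$ and two *layers* of further samples, each layer indexed by $\mathcal J$. The two samples of one variable are *twins*. There is one view for each sample $v\ne0$, and we denote this view by $v$ as well. In view $v$, sample $0$ has column $\mathbf a$, sample $v$ has column $\mathbf c$, and all other samples have column $\mathbf b$.

Let $v$ be a sample of variable $j$. For $l\in\mathcal J$, let $\xi_l$ be the coefficient in view $v$ of the sample of $l$ in the layer opposite to $v$. Consider the following linear constraints on $\mathbf C(:,v)$:

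$$\sum_{i\notin\{0,v\}}C_{iv}+\xi_j-M\xi_1=0,\tag{7}$$

$$-C_{0v}+\alpha_j\xi_1+\xi_{j'}=0,\tag{8}$$

$$C_{vv}+(1+\alpha_j)\xi_j+\xi_{j''}=0,\tag{9}$$

$$\boldsymbol\xi\text{ satisfies the linear equations owned by }j.\tag{10}$$

Padding with zero rows, write them as $\mathbf E^v\mathbf C(:,v)=\mathbf 0$. The matrix $\mathbf E^v$ has five rows, with entries of absolute value at most $2V$.

We encode these constraints in columns of norm below one. Let $\mathbf z$ be the sum of rows (8) and (9) and $\alpha_j/M$ times row (7). The terms $\alpha_j\xi_1$ cancel, so $z_0=-1$ and $1/(2V^2)\le z_i\le6$ for $i\ne0$. Define $\dot{\mathbf G}$ on the same index set as $\dot{\mathbf P}$ by

$$\mathbf g_i^v=\Big(\mathbf p_i^v+\frac{z_i}{12}\mathbf a,\ \ \frac{\mathbf E^v(:,i)}{32V^2}\Big)\in\mathbb Q^9 .$$

For $i\ne0$, put $\tau=z_i/12\le1/2$. The first component has squared norm $1-\tau+\tau^2\le1-1/(48V^2)$. For $i=0$, its squared norm is $121/144$. The second component has squared norm at most $20/(1024V^2)<1/(48V^2)$. Hence $\|\mathbf g_i^v\|_2<1$.

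Say that a view *names* the samples occurring in (7)–(10) outside the summation. All unnamed samples have the same column in $\mathbf G^v$. Each view names $O(1)$ samples. Apart from sample $0$ and the two samples of $x_1$, each sample is named in $O(1)$ views. Give those three samples their own colours, and colour the rest greedily so that samples named in a common view have different colours. This gives $O(1)$ groups, each with at most two distinct columns per view.

Pad $\dot{\mathbf P}$ with zeros to $\mathbb R^9$ and apply Lemma 2 with $L=3$. In polynomial time we obtain planar data with $O(1)$ classes in dimension $O(1)$. Only class 1 can violate (2).

Since $\mathbf z$ lies in the row space of $\mathbf E^v$, the representations of $\dot{\mathbf y}\in\dot{\mathcal S}_1$ by $\dot{\mathbf G}$ are exactly its representations by $\dot{\mathbf P}$ that satisfy (7)–(10). Thus $\|\dot{\mathbf y}\|_{\dot{\mathbf G}}\ge\|\dot{\mathbf y}\|_{\dot{\mathbf P}}$. By Lemma 3, **ARP fails if and only if some $\mathbf C\ne\mathbf 0$ and some $\dot{\mathbf u}$ satisfy (6)–(10).**

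**Proof of Step 3.** Take such $\mathbf C$ and $\dot{\mathbf u}$. Let $a_v,b_v,c_v$ be the inner products of $\mathbf u^v$ with $\mathbf a,\mathbf b,\mathbf c$. These three numbers sum to zero, and

$$C_{0v}=w_0a_v,\qquad C_{vv}=w_vc_v,\qquad C_{iv}=w_ib_v\quad(i\notin\{0,v\}).$$

Call view $v$ *active* if $\mathbf C(:,v)\ne\mathbf 0$. In an active view, $\xi_1\ne0$. Otherwise (7) would force all $C_{iv}$ with $i\notin\{0,v\}$ to vanish, since they have a common sign. Then (8) and (9) would force the other two entries to vanish.

So in an active view $b_v\ne0$, and the sample of $x_1$ in the opposite layer has positive weight $w_i$. By (8), $w_0>0$ and $r_v:=a_v/b_v>0$. It follows that

$$c_v^2-b_v^2=(r_v^2+2r_v)\,b_v^2>0.\tag{11}$$

Put $Z=\sum_vb_v^2$. Every sample $v\ne0$ has $T_v=Z+c_v^2-b_v^2$. Some view is active, so (6) and (11) give $Z<1$. Now if $w_v>0$, then $T_v=1>Z$, which forces $c_v\ne0$. Hence **every sample $v\ne0$ of positive weight has an active view.**

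One sample of $x_1$ has positive weight. Its view is therefore active, so its twin also has positive weight and an active view. Let $\omega$ and $\bar\omega$ be these two weights, and let $\Omega=\sum_{i\ne0}w_i$. In these two views, (7) gives

$$\Omega-\omega+\bar\omega=M\bar\omega,\qquad\Omega-\bar\omega+\omega=M\omega .$$

As $M>2$, we get $\omega=\bar\omega$ and $\Omega=M\omega$. In any active view $v$, (7) now says that $v$ and its twin have equal weight. If neither twin has an active view, both weights are zero. We may therefore define $x_j$ as the common weight of the two samples of $j$, divided by $\omega$.

In an active view of variable $j$, dividing (8) and (9) by $\omega b_v$ gives

$$r_v\,w_0/\omega=\alpha_j+x_{j'},\qquad(1+r_v)\,x_j=(1+\alpha_j)\,x_j+x_{j''} .$$

For $j=1$, the second equation gives $r_v=3$, and the first then gives $w_0=\omega$. So in every active view $r_v=\alpha_j+x_{j'}$, and hence $x_jx_{j'}=x_{j''}$. The linear rules of $j$ follow from (10). Thus the rules of every positive variable hold, and (∗) gives a solution of $\Phi$.

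This argument produced at least two active views. A minimum-norm representation has a zero column wherever $\mathbf y^v=\mathbf 0$. So no sample supported on one view violates (2), and each view alone satisfies ARP.

**Proof of Step 4.** A solution of $\Phi$ gives values in $[0,2]$ to all variables except $x_*$ and $x_\circ$. All rules hold whatever values these two take. For a view $v$ of variable $j$, put $r_v=\alpha_j+x_{j'}$. Define

$$\varphi(r)=\frac{r^2-1}{r^2+2r}=1-\frac1{2r}-\frac3{2(r+2)}\qquad(r>0).$$

The $V-2$ views that do not belong to $x_2$ have $r_v\ge2$, and these values do not depend on $x_*$ or $x_\circ$. Since $3/8\le\varphi<1$ on $[2,\infty)$, the sum $S$ of $\varphi(r_v)$ over these views satisfies $1<S<V-2$. Therefore

$$\varphi(1/V)<1-V/2<(1-S)/2<0=\varphi(1).$$

Choose $r\in(1/V,1)$ with $\varphi(r)=(1-S)/2$, and set $x_*=r-1/V$. Then

$$\sum_v\varphi(r_v)=1.\tag{12}$$

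Choose $x_\circ\ge0$ so that $\sum_jx_j=2|\mathcal J|=M/2$.

For $\delta>0$, choose $\mathbf u^v$ in the plane of $\mathbf a,\mathbf b,\mathbf c$ so that

$$(a_v,b_v,c_v)=\sqrt{\frac{\delta}{r_v^2+2r_v}}\ \big(r_v,\ 1,\ -1-r_v\big).$$

Then $T_v=Z+\delta$ for every $v\ne0$. By (12), also $T_0=Z+\delta\sum_v\varphi(r_v)=Z+\delta$. Since $Z$ is proportional to $\delta$, we can fix $\delta$ so that all $T_i$ equal one.

Set $w_0=1$, give both samples of each variable $j$ the weight $x_j$, and define $\mathbf C$ by (6). Its row norms are the $w_i$, so $\mathbf C\ne\mathbf 0$. In view $v$ we have $\boldsymbol\xi=b_v\mathbf x$. Equation (7) reduces to $2\sum_jx_j=M$, and (8) reduces to the definition of $r_v$. Equations (9) and (10) reduce to the rules of $j$. Hence ARP fails, and Fact 2 completes the proof. □

**Corollary 2.** *For every real algebraic number $\theta$, there are planar data, with at most $K_0$ classes in dimension at most $D_0$, that fail ARP and have the following property. The entries of any nonzero $\dot{\mathbf y}$ violating (2) generate a field containing $\theta$. In particular, (2) can hold at every nonzero rational test sample although ARP fails.*

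*Proof.* Apply the reduction to the instance in Fact 2. A violating $\dot{\mathbf y}$ gives a solution through Step 3. A view $v$ of an original variable $x$ is active and has $r_v=3$, so

$$\mathbf y^v=\omega b_v\big(3\mathbf a+(M-x)\mathbf b-4x\mathbf c\big)=\omega b_v\big((M-3-x)\mathbf b-(3+4x)\mathbf c\big).$$

Thus $R=(M-3-x)/(3+4x)$ lies in the field generated by the entries of $\dot{\mathbf y}$. So does $x=(M-3-3R)/(1+4R)$, where $1+4R=(4M-9)/(3+4x)\ne0$. The field contains a solution of $\Phi$, and hence contains $\theta$. □

**Remark 2.** Unless $\mathrm{NP}=\exists\mathbb R$, failures of ARP on planar data have no polynomial-size certificates verifiable in polynomial time. The failing instances of Theorem 2 have $\rho=1$, so they fail through a tie. Theorem 1 shows that NP-hardness persists far from any tie.

### 3.5 Comparison with Prior Works

Table 2 summarizes the resulting picture.

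| Views | Subspace dimension | Deciding ARP | Estimating $\rho$ |
|---|---|---|---|
| one | bounded | in P | exact in polynomial time |
| unbounded | one | in P | exact in polynomial time |
| unbounded | at most two | **$\forall\mathbb R$-complete** | **NP-hard within $2^{(\log V)^{1-\varepsilon}}$** |

Table 2: Complexity for rational unit-norm data. The last row is given by Theorems 1 and 2.

**Comparison to [Wang, 2024].** The sufficient condition in Theorem 3 of that paper is $\mu_MR_M<1$. Here $\mu_M^2$ is the largest, over samples outside class $k$, of the sum of their squared projections onto the $\mathcal S_k^v$. The quantity $R_M$ is the largest circumradius of a single-view dual polytope. Both can be evaluated in polynomial time for planar data. Corollary 1 limits this condition and every efficient refinement of it. Our Theorem 2 gives the exact complexity of the convex-body inclusion in that paper.

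**Comparison to [Kaba *et al.*, 2021] and [Lai and Liu, 2011].** Single-view unit balls are rational polytopes, which permits the extreme-point test of Kaba *et al.* Corollary 2 shows that no set of rational test samples can play that role for several views. For classical joint sparse recovery with one common matrix, Lai and Liu showed that the nullspace property is equivalent to its single-vector version. In that setting, additional vectors do not make certification harder.

**Comparison to earlier hardness results.** Tillmann and Pfetsch [2014] proved that computing nullspace and restricted isometry constants is NP-hard. Weed [2018] proved hardness of approximately certifying restricted isometry, and Bhattiprolu [2026] studies inapproximability of the $\ell_1\to\ell_2$ distortion of a subspace. These results concern one matrix or subspace of growing dimension. In Theorem 1(b) and Theorem 2, each view has boundedly many distinct points in bounded dimension, and the hardness comes from how samples correspond across views.

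The random choice from short lists in Theorem 1 is a standard technique, used for example by Dinur and Safra [2004]. The use of ETR-INV as a source problem follows [Abrahamsen *et al.*, 2022]. To our knowledge, the encodings of these problems in planar views are new.

## 4 Application to Multi-view Subspace Clustering

Multi-view Sparse Subspace Clustering (MSSC) [Wang *et al.*, 2023] applies JSR to each sample, with all other samples as the dictionary. It links two samples when one appears in the representation of the other. Theorem 4 of [Wang, 2024] proves that the resulting affinity is subspace-preserving if every leave-one-out data set satisfies ARP. It also states the converse, which its proof does not address.

**Theorem 3.** *The leave-one-out condition is $\forall\mathbb R$-complete for planar data with at most $K_0$ classes in dimension at most $D_0$. It is also not necessary. For every integer $\Gamma\ge2$, there are planar data with $O(\Gamma)$ classes in dimension $O(\Gamma)$ on which every MSSC affinity is subspace-preserving, while every leave-one-out set has $\rho\ge\Gamma$.*

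*Proof.* The condition is a conjunction of $N$ instances of ARP, so it lies in $\forall\mathbb R$. Take data from Theorem 1 or Theorem 2 and list every sample twice. Repeating a sample does not change an atomic norm, so every leave-one-out set has the original ratio. This gives hardness from Theorem 2, and examples with $\rho\ge\Gamma$ from Theorem 1(b).

It remains to examine the affinity. Let $\mathbf a_i^v$ denote the columns of the doubled data. Any representation $\mathbf C$ of sample $i$ satisfies

$$V=\sum_{j,v}C_{jv}\langle\mathbf a_i^v,\mathbf a_j^v\rangle\le\sum_j\|\mathbf C(j,:)\|_2\Big(\sum_v\langle\mathbf a_i^v,\mathbf a_j^v\rangle^2\Big)^{1/2}\le\sqrt V\,\|\mathbf C\|_{1,2}.$$

The duplicate of $i$ gives a representation of norm $\sqrt V$. So an optimal representation uses only samples with $\mathbf a_j^v=\pm\mathbf a_i^v$ in every view. By item 3 of Lemma 2, these belong to the class of $i$. □

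## 5 Application to Multi-view Subspace Classification

Multi-view Subspace Classification (MSC) [Shekhar *et al.*, 2013] computes a JSR solution $\mathbf C$ and returns a class that minimizes

$$\mathrm{res}_k(\dot{\mathbf y})=\sum_v\|\mathbf y^v-\mathbf A_k^v\mathbf C(\mathcal I_k,v)\|_2 .$$

Under ARP, MSC is correct on every nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_k$ [Wang, 2024, Theorem 5]. Correct classification is a weaker requirement than ARP, so it might be easier to certify. The next theorem shows that it remains hard.

**Theorem 4.** *Consider planar data whose number of classes and ambient dimension are bounded by a sufficiently large absolute constant. It is NP-hard to distinguish the following two cases, even when each view alone classifies all its nonzero test samples correctly:*

1. *MSC classifies every nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_k$ correctly, for every $k$;*
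2. *some nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_1$ is misclassified, whichever JSR solution is used and however ties are broken.*

*Proof.* Use the construction of Theorem 1(b) with $\Gamma=2$, so that $L=3$. Each view alone satisfies ARP. If $\rho\le1/2$, then ARP holds and case 1 follows.

Otherwise $\rho_1\ge2$. Take $\dot{\mathbf y}$ from Lemma 1. Every JSR solution vanishes on class 1, so $\mathbf y^v=x_v\mathbf e_1$ for all $v$, and $\mathrm{res}_1=\sum_v|x_v|$.

In view $v$, the coefficients of the three copies of the tag sum to $2x_v$. They are equal, because their reserved coordinates must cancel. Each copy is a class by itself, and its column is a unit vector whose inner product with $\mathbf e_1$ is $1/2$. The residual of such a class is therefore

$$\sum_v|x_v|\sqrt{1-\tfrac23+\tfrac49}=\sqrt{7/9}\ \mathrm{res}_1<\mathrm{res}_1 .$$

Hence MSC does not return class 1. □

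## 6 Conclusions

For rational unit-norm data with an unbounded number of views, ARP is easy to check for lines and $\forall\mathbb R$-complete for planes. Unless P = NP, every efficient sufficient condition for planes loses a factor of at least $2^{(\log V)^{1-\varepsilon}}$. These are worst-case statements. The constructions repeat columns within a view, and they do not exclude efficient certificates for random data. Two questions are not settled here: the exact complexity when both the number of views and the subspace dimension are bounded, and the best certifiable margin for planes, which lies between our lower bound and $\sqrt V$.

## References

[Abrahamsen and Miltzow, 2019] M. Abrahamsen and T. Miltzow. Dynamic toolbox for ETRINV. arXiv:1912.08674, 2019.

[Abrahamsen *et al.*, 2022] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 69(1), Article 4, 2022.

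[Bhattiprolu, 2026] V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.

[Dinur and Safra, 2004] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.*, 89(5):247–254, 2004.

[Dinur *et al.*, 2011] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3):413–504, 2011.

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11):2765–2781, 2013.

[Kaba *et al.*, 2021] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*, pages 5180–5188, 2021.

[Lai and Liu, 2011] M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. *Appl. Comput. Harmon. Anal.*, 30(3):402–406, 2011.

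[Schaefer *et al.*, 2024] M. Schaefer, J. Cardinal, and T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.

[Shekhar *et al.*, 2013] S. Shekhar, V. M. Patel, N. M. Nasrabadi, and R. Chellappa. Joint sparse representation for robust multimodal biometrics recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36(1):113–126, 2013.

[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40(4):2195–2238, 2012.

[Tillmann and Pfetsch, 2014] A. M. Tillmann and M. E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Trans. Inf. Theory*, 60(2):1248–1259, 2014.

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, 2024.

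[Wang *et al.*, 2023] Y. Wang, K. I. Kou, H. Chen, Y. Y. Tang, and L. Li. Simultaneous robust matching pursuit for multi-view learning. *Pattern Recognition*, 134:109100, 2023.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: Regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, 2025.

[Weed, 2018] J. Weed. Approximately certifying the restricted isometry property is hard. *IEEE Trans. Inf. Theory*, 64(8):5488–5497, 2018.

[Wright *et al.*, 2009] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma. Robust face recognition via sparse representation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 31(2):210–227, 2009.

[You and Vidal, 2015] C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. In *ICML*, pages 1585–1593, 2015.
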